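# How Much Private Information Does Edge Pricing Need? A 0, 1/e, 1 Law for Worst-Case Revenue with Independent Additive Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile edge computing (MEC) with service caching, a base station (BS) sells computation to wireless devices (WDs) whose delays are private. Pricing models usually let the BS see all of these delays or none of them. We determine the worst-case value of seeing some. A WD's valuation is a sum of $K$ independent, integrable, atomless delay components, and a privacy policy lists the sets of components that the BS may observe. For every cache, number of WDs and server speed, the worst-case ratio of the BS' revenue to its complete-information revenue takes one of three values. It is $1$ if all components may be observed together. Otherwise it is $1/e$ if two permitted sets jointly cover the components, and $0$ if no two do. Thus a constant guarantee requires the freedom to observe at least half of the components, and that freedom suffices. The law holds for posted prices and for general truthful mechanisms, with revenue counted before program acquisition costs. Its positive part builds on a bilateral trade inequality of Bei, Wu and Zhou. The main new step is the converse, which embeds secret sharing in a sum of independent random variables. The converse uses unrestricted distributions under which offloading is extremely rare, and we prove that such rarity is necessary for posted prices.

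**Index Terms:** Mobile edge computing, service caching and pricing, partial information, price discrimination, secret sharing.

## I. Introduction

An edge server can shorten the running time of a mobile application if it has cached the required program. Its processor is shared, so every offloaded task slows down the others. Prices let the BS control this congestion and collect part of the value of the time it saves. How much it collects depends on what it knows about the WDs.

Yan, Bi, Duan and Zhang [1] modeled this market as a two-stage game. Earlier work such as [2] gave the BS complete information. The authors of [1] objected that WDs do not want to disclose their computing speeds and transmission delays, and gave the BS only a prior. They showed that these private quantities affect a WD's decision through one number, its local execution time minus its upload time, per CPU cycle.

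A real BS lies between the two models. It may measure some channel states or be told some execution times, while the rest stays private. Since delays add, it sees some terms of a sum. This raises the first question: *Which parts of a WD's private information must the BS observe to be sure of a constant fraction of the complete-information revenue?*

One might expect the answer to vary gradually. If the terms are independent and the BS may inspect any third of them, it seems that it should recover some fixed share of the revenue. Hence the second question: *Does the guarantee grow gradually with the amount of information disclosed?*

We answer both questions for valuations that are sums of $K$ independent, integrable, atomless components. Our contributions are as follows.

- *An exact law for every privacy policy:* The worst-case revenue ratio is $0$, $1/e$ or $1$, and a covering condition decides which (Theorem 1). If the BS may observe any $t$ components, the ratio is $0$ for $t<K/2$ and $1/e$ for $K/2\le t<K$.
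- *Secret sharing inside a sum:* If no two permitted sets cover the components, there are distributions for which no permitted observation and no auction improves on one uniform price by more than a factor $1+\varepsilon$. Complete information nevertheless multiplies the revenue by at least $1/\varepsilon$ (Theorem 2). This already happens with three i.i.d. components, any one of which may be observed.
- *No further loss from congestion:* We carry the inequality of [4] into the congested game with the same constant. We also find the sharp trade-off between the values of two complementary observations.
- *A phase transition for random leakage:* Suppose each component is observed independently with a fixed probability $\beta\in(0,1)$. As $K$ grows, the worst-case ratio decays exponentially for $\beta<1/2$ and tends to $1/e$ for $\beta\ge1/2$.

These are worst-case statements about revenue before program acquisition costs. We do not impose the regularity assumption of [1], and Theorem 2 makes no claim about regular valuations. Its distributions also make offloading extremely rare. Proposition 6.2 shows that under posted prices a single component loses only a factor $O(K\log(2K/\eta))$ when offloading probabilities are at least $\eta$.

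Section II gives the model, and Section III formulates the game and states the main results. Section IV treats a single WD. Sections V and VI analyze policies with and without a covering pair. Section VII studies random leakage, and Section VIII concludes.

### A. Related Work

Edge pricing has been studied under complete information [2] and with only a prior on the WDs' delays [1], [3]. In economics, [5] characterizes the outcomes of arbitrary market segmentations, [6] bounds the gain from personalized over uniform prices, and [7] adds privacy constraints. To our knowledge, the families of observable components that guarantee a constant fraction of perfect price discrimination have not been characterized.

The closest results concern bilateral trade, where the surplus is a sum of two independent terms and each trader knows one. Deng, Mao, Sivan and Wang [8] proved that an offer by a random trader secures a constant fraction of the surplus. Fei [9] raised the constant to about $1/3.15$, Jo [10] to $1/\pi$, and Bei, Wu and Zhou [4] to $1/e$. The symmetric case of Lemma 4.1, and its proof by shrinking a region in quantile space, are due to [4]. Exponential hard instances for bilateral trade appear in [11]. Theorem 2 shows that these profit guarantees have no analogue for three terms of which the price setter knows one.

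Our covering condition is the one that governs secure multiparty computation. Privacy against passive coalitions is achievable for all functions exactly when no two coalitions cover the parties [12], [13]. We borrow replicated secret sharing [14] and its multiplication rule [15]. In those protocols, communication correlates the parties' data. Our components are independent and interact only through their sum, so we create the correlation by conditioning on the sum being positive. The integer labels used for this resemble Strassen's tight sets [16]. We also use lazy reserve prices [17], Myerson's payment formula [18], and a core–tail split [19].

## II. System Model

### A. Service Caching and Computation Model

We follow [1]. There are $M$ WDs and $N$ programs. Each WD independently needs program $j$ with probability $q_j$, and its task then takes $L_j>0$ CPU cycles. The BS caches a set $\hat{\mathcal N}$ that fits in its storage and can serve only these programs. We assume that
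$$\bar L:=M\sum_{j\in\hat{\mathcal N}}q_jL_j>0.$$
When $m$ tasks are offloaded, each takes $d(m)=m/f^c$ time per cycle, where $f^c$ is the server's CPU frequency. The proofs use only that $d$ is positive and nondecreasing.

Our bounds hold for each fixed cache. Its acquisition cost does not depend on what the BS observes, so we compare revenues.

### B. WDs' Delay Model

A WD with local execution time $\tau^l$, upload time $\tau^u$ and workload $L$ has valuation $\theta=(\tau^l-\tau^u)/L$. Offloading saves it $L(\theta-d(m))$ before payment. We write
$$\theta=X_1+\dots+X_K,\qquad \mathcal K=\{1,\dots,K\}.$$
The valuation in [1] has the two terms $\tau^l/L$ and $-\tau^u/L$. More terms arise when a task has several execution stages or is uploaded in several blocks.

***Assumption 1 (independent components):*** The real random variables $X_1,\dots,X_K$ are independent, integrable and atomless. Their distributions are common knowledge. The component vectors of different WDs are i.i.d. and independent of the requested programs.

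### C. BS' Observation Model

A *privacy policy* is a nonempty family $\mathcal O$ of subsets of $\mathcal K$. Knowing the distributions, the BS chooses a probability distribution $\mu$ on $\mathcal O$. For each WD, a set $O\sim\mu$ is drawn independently, and the BS sees $O$, the values $X_O=(X_k)_{k\in O}$, and the requested program. A WD knows its own data and its own set $O$, but not those of other WDs.

Two sets $O,O'$, possibly equal, form a *covering pair* if $O\cup O'=\mathcal K$.

## III. Two-Stage Game Formulation under Partial Information

### A. WDs' Problem in Stage II

Under *posted pricing*, the BS announces a price $\pi(j,O,X_O)\in[0,\infty]$ per cycle, with $\pi=\infty$ for uncached programs. The WDs then decide simultaneously. If each other WD offloads with probability $z$, an offloading WD expects the delay per cycle
$$\bar d(z)=\mathbb E\,d\big(1+\mathrm{Bin}(M-1,z)\big),$$
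which is nondecreasing in $z$. As in [1], in a symmetric Bayesian equilibrium a WD offloads if and only if $\theta\ge\pi+\delta$, where $\delta=\bar d(\Pr[\theta\ge\pi+\delta])$. By monotonicity, this equation has at most one solution.

It is convenient to work with the threshold $p=\pi+\delta$. Given a threshold rule $p(j,O,X_O)$, let $z=\Pr[\theta\ge p]$. If $p\ge\bar d(z)$ everywhere, the prices $\pi=p-\bar d(z)$ implement the rule and earn
$$M\,\mathbb E\big[L\,(p-\bar d(z))\mathbf 1\{\theta\ge p\}\big].\tag{1}$$

### B. BS' Problem in Stage I

Let $R^{\rm post}(\mu)$ be the supremum of (1). We also consider *general mechanisms*, which collect reports from all WDs and then choose whom to serve and what to charge. Let $R^{\rm mech}(\mu)$ be the supremum of revenue over Bayesian incentive compatible, interim individually rational mechanisms. Clearly $R^{\rm post}\le R^{\rm mech}$.

A statement without a superscript holds for each of the two formats. We write $R(O)$ when $\mu$ is concentrated on $O$, and $R_*=R(\mathcal K)$ for the complete-information revenue. The case $O=\emptyset$ is the information structure of [1]. Define
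$$\gamma(\mathcal O)=\inf\ \sup_{\mu\text{ on }\mathcal O}\frac{R(\mu)}{R_*}.$$
The infimum is over component distributions that satisfy Assumption 1 and give $R_*>0$. All other parameters stay fixed.

### C. Main Results

***Theorem 1 (the 0, 1/e, 1 law):*** For every system of Section II and every privacy policy, in both formats,
$$\gamma(\mathcal O)=\begin{cases}1,&\mathcal K\in\mathcal O,\\ 1/e,&\mathcal K\notin\mathcal O\text{ and }\mathcal O\text{ contains a covering pair},\\ 0,&\mathcal O\text{ contains no covering pair}.\end{cases}$$
In the second case, one of the two sets of any covering pair, used for all WDs, earns at least $R_*/e$.

The third case holds in a stronger form.

***Theorem 2 (observations without value):*** Suppose that $\mathcal O$ contains no covering pair, and let $\varepsilon>0$. There are bounded components satisfying Assumption 1 such that, for every $\mu$ on $\mathcal O$,
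$$0<R^{\rm mech}(\mu)\le(1+\varepsilon)R^{\rm post}(\emptyset)\le\varepsilon R^{\rm post}_*.$$
Here $R^{\rm post}(\emptyset)$ may be replaced by the revenue of one uniform price. If all sets in $\mathcal O$ have fewer than $K/2$ elements, the components can be taken i.i.d.

## IV. Analysis of a Single WD

For $O\subseteq\mathcal K$, define the conditional revenue and conditional surplus
$$\rho_O=\sup_{p>0}p\Pr[\theta\ge p\mid X_O],\qquad w_O=\mathbb E[\theta^+\mid X_O].$$
Then $\rho_O\le w_O$. Also $\rho_O\le\mathbb E[\rho_{O'}\mid X_O]$ whenever $O\subseteq O'$.

Congestion will introduce a cost $c$ and a floor $T\ge c$ on the threshold, so we also define
$$\Pi(O;c,T)=\mathbb E\Big[\sup_{p>T}\,(p-c)\Pr[\theta\ge p\mid X_O]\Big].$$
By left continuity, these suprema can be taken over rational $p$. They are therefore approached by measurable threshold rules.

Call $(\alpha,\alpha')\in(0,1)^2$ *balanced* if $\alpha=\alpha'=1/e$, or if $\alpha\ne\alpha'$ and $\alpha\ln\alpha=\alpha'\ln\alpha'$. For example, $(1/4,1/2)$ is balanced.

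***Lemma 4.1 (weighted form of the inequality of [4]):*** For each balanced pair there is $\lambda\in(0,1)$, equal to $1/2$ when $\alpha=\alpha'$, such that for every covering pair and all $T\ge c$,
$$\frac{\lambda}{\alpha}\Pi(O;c,T)+\frac{1-\lambda}{\alpha'}\Pi(O';c,T)\ge\mathbb E\big[(\theta-c)\mathbf 1\{\theta>T\}\big].$$

*Proof:* See Appendix A. ∎

The next lemma transfers hard instances from a single WD to the game.

***Lemma 4.2:*** We have
$$R^{\rm mech}(\mu)\le\bar L\sum_O\mu(O)\,\mathbb E\rho_O,\qquad R_*^{\rm post}\ge\bar L\,\mathbb E(\theta-d(M))^+.\tag{2}$$
Consequently, if $\mathbb E\theta^+>0$ and all components are multiplied by $\kappa$, then in both formats, uniformly in $\mu$,
$$\frac{R(\mu)}{R_*}\le\frac{\sum_O\mu(O)\mathbb E\rho_O}{\mathbb E\theta^+}+o(1)\qquad(\kappa\to\infty).\tag{3}$$

*Proof:* Fix a WD, its program and its observed data. A WD with an uncached program pays at most zero in expectation. Otherwise, each report gives the WD a service probability $x$ and an expected cost $P$ per cycle, consisting of its payment and its edge delay. Its utility per cycle is $x\theta-P$, and its expected payment per cycle is at most $P$.

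Let $u(\theta)$ be the supremum of these utilities and $0$. This function is convex with slopes in $[0,1]$. By incentive compatibility and individual rationality, a truthful WD gets $u(\theta)$, and its $x$ is a subgradient there. Hence $P=x\theta-u(\theta)$ is nonpositive for $\theta\le0$. For $\theta>0$,
$$P\le\theta u'_+(\theta)-\int_0^\theta u'_+(p)\,dp=\int_{(0,\theta]}p\,du'_+(p).$$
The measure $du'_+$ has mass at most one, so $\mathbb E[P\mid X_O]\le\rho_O$. Summing over WDs and programs gives the first bound.

For the second, use $p=\theta$ in (1) when $\theta\ge d(M)$, and $p=\infty$ otherwise. Finally, both ratios in (3) are at most $R^{\rm mech}(\mu)/R^{\rm post}_*$, and $\mathbb E(\kappa\theta-d(M))^+/\kappa\to\mathbb E\theta^+$. ∎

## V. Pricing with a Covering Pair

### A. BS' Revenue Guarantee

The BS will serve only WDs that a completely informed BS would also serve. Congestion then cannot increase, and Lemma 4.1 applies to each WD separately.

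***Proposition 5.1:*** In either format, for every $R<R_*$ there are numbers $\Psi(O)\ge0$, $O\subseteq\mathcal K$, such that
$$R(\mu)\ge\sum_O\mu(O)\Psi(O)\quad\text{for every }\mu,\tag{4}$$
and, for every covering pair and balanced pair,
$$\frac{\lambda}{\alpha}\Psi(O)+\frac{1-\lambda}{\alpha'}\Psi(O')\ge R.\tag{5}$$
In particular, $R(O)\ge\alpha R_*$ or $R(O')\ge\alpha'R_*$.

*Proof:* *Posted pricing.* Take a complete-information scheme with revenue at least $R$ and equilibrium delay $\delta$. Let $z_j$ be the offloading probability conditional on program $j$, and omit programs with $z_j=0$. Every offloading WD has $\theta\ge\delta$. Since $\theta$ is atomless, there is $T_j\ge\delta$ with $\Pr[\theta>T_j]=z_j$.

An offloading WD pays at most $\theta-\delta$ per cycle. Among events of probability $z_j$, the event $\{\theta>T_j\}$ maximizes the integral of $\theta$. Therefore
$$R\le M\sum_jq_jL_j\,\mathbb E\big[(\theta-\delta)\mathbf 1\{\theta>T_j\}\big].\tag{6}$$
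Set
$$\Psi(O)=M\sum_jq_jL_j\,\Pi(O;\delta,T_j).\tag{7}$$
Lemma 4.1 gives (5).

Under $\mu$, use thresholds $p>T_j$ that approach the suprema in (7), and refuse the omitted programs. Program $j$ is then offloaded with conditional probability at most $z_j$, so the new equilibrium delay is some $\delta'\le\delta$. The implementing prices satisfy $p-\delta'\ge p-\delta>0$. Now (1) gives (4).

*General mechanisms.* Condition on the requested programs and discard the WDs whose programs are uncached. Let $L_{(i)}$ be WD $i$'s workload. For a set $S$ of WDs, put
$$W(S)=\sum_{i\in S}L_{(i)}\big(\theta_i-d(|S|)\big).$$
Individual rationality bounds revenue by $\mathbb E\max_SW(S)$, and a completely informed BS can collect this amount. Hence $R_*^{\rm mech}=\mathbb E\max_SW(S)$.

Let $S_i$ maximize $W$ among sets containing $i$, with ties broken in a fixed order, and let $c_i=d(|S_i|)$. Let $T_i$ be the value of $\theta_i$ at which $W(S_i)$ equals the maximum over sets not containing $i$. None of $S_i,c_i,T_i$ depends on $\theta_i$. Removing $i$ does not slow down the other WDs, so
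$$W(S_i\setminus\{i\})\ge W(S_i)-L_{(i)}(\theta_i-c_i).$$
It follows that $T_i\ge c_i$.

Almost surely the optimal set is unique. It contains $i$ exactly when $\theta_i>T_i$, and it then equals $S_i$. Thus
$$R_*^{\rm mech}=\mathbb E\sum_iL_{(i)}(\theta_i-c_i)\mathbf 1\{\theta_i>T_i\}.$$
Set $\Psi(O)=\mathbb E\sum_iL_{(i)}\Pi(O;c_i,T_i)$. The pair $(c_i,T_i)$ is independent of WD $i$'s components, so Lemma 4.1 gives (5).

The mechanism asks for the valuations and computes $(c_i,T_i)$ from the reports of the WDs other than $i$. Using WD $i$'s observed components, it picks a nearly optimal threshold $p_i>T_i$. It serves the set $S'$ of WDs whose reports reach their thresholds, and charges each $i\in S'$ the amount $L_{(i)}(p_i-d(|S'|))$. A served WD has utility $L_{(i)}(\theta_i-p_i)$ and cannot influence $p_i$. Truthful reporting is therefore dominant and individually rational.

Each member of $S'$ belongs to every optimal set. For $i\in S'$ the set $S_i$ is optimal, so $S'\subseteq S_i$ and $d(|S'|)\le c_i$. WD $i$ thus pays at least $L_{(i)}(p_i-c_i)$, which gives (4).

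In both formats, the last assertion follows by substituting (4) into (5) and letting $R\uparrow R_*$. ∎

Hiding even one component can force the loss of a factor $e$.

***Proposition 5.2:*** Let $X_k=E_k-T/K$, where the $E_k$ are independent exponentials of mean one. For every $O\ne\mathcal K$, as $T\to\infty$,
$$\mathbb E(\rho_O-w_O/e)^+=o(\mathbb E\theta^+).$$
In particular, $\mathbb E\rho_O\le(1/e+o(1))\mathbb E\theta^+$.

*Proof:* By conditional Jensen's inequality, the left side does not decrease when $O$ is enlarged. We may therefore take $|O|=K-1$. Put $Z=\sum_{k\in O}E_k$.

On $\{Z\le T\}$, we have $\Pr[\theta\ge p\mid X_O]=e^{Z-T-p}$ for $p>0$. Hence $w_O=e^{Z-T}$ and $\rho_O=w_O/e$. On $\{Z>T\}$, we have $\rho_O\le w_O=Z-T+1$. For $K\ge2$, integration against the gamma density gives
$$\mathbb E[w_O;Z\le T]=\frac{T^{K-1}e^{-T}}{(K-1)!},\qquad\mathbb E[w_O;Z>T]=O(T^{K-2}e^{-T}).$$
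The second quantity is negligible relative to the first. For $K=1$ it is zero. ∎

### B. Local Delay versus Upload Delay

Consider the two components of [1]. Proposition 5.1 says that the less one of them is worth, the more the other must be worth. For example, if observing the upload delay earns less than $R_*/4$, then observing the local delay earns at least $R_*/2$. This trade-off cannot be improved.

***Proposition 5.3:*** Let $K=2$. For every balanced pair and $\varepsilon>0$, there are components satisfying Assumption 1 with $R_*>0$, $R(\{1\})\le(\alpha+\varepsilon)R_*$ and $R(\{2\})\le(\alpha'+\varepsilon)R_*$.

*Proof:* See Appendix B. ∎

## VI. Pricing without a Covering Pair

Only WDs with $\theta>0$ produce revenue. We will design independent components that, conditional on this event, are almost exactly the shares of a secret. The secret determines the valuation, and every permitted observation misses a share.

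### A. Encoding Secret Shares in a Sum

List the members of $\mathcal O$ as $O_1,\dots,O_G$, repeating a member if needed so that $G\ge2$. Let $H_g=\mathcal K\setminus O_g$ be the hidden sets. The absence of a covering pair means that
$$H_g\cap H_h\ne\emptyset\quad\text{for all }g,h.$$
Choose $k(g,h)\in H_g\cap H_h$ and write $k(g)=k(g,g)$.

Fix integers $n,D\ge2$, and let $\mathcal B=\{-D,\dots,D\}^n$. A *state* $\omega_k$ of component $k$ consists of one vector $s_g^k\in\mathcal B$ for each $g$ with $k\in H_g$. A component that lies in no $H_g$ has a single, empty state. A profile $\omega=(\omega_1,\dots,\omega_K)$ is *valid* if:

1. for each $g$, the copies $s_g^k$, $k\in H_g$, have a common value $s_g$; and
2. $s_1+\dots+s_G$ is a standard basis vector $\mathbf e_J$ of $\mathbb Z^n$.

We call the $s_g$ *shares* and $J\in\{1,\dots,n\}$ the *secret*. For example, let $K=3$ and let $\mathcal O$ consist of the three singletons. Then there are three shares, and component $k$ holds copies of the two shares other than $s_k$.

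***Lemma 6.1 (validity is one additive equation):*** There are integer-valued functions $\ell_k$ such that $\omega$ is valid if and only if $\ell(\omega):=\sum_k\ell_k(\omega_k)=0$.

*Proof:* An integer vector is a standard basis vector exactly when its coordinate sum and its squared norm both equal one. Validity is therefore equivalent to the system
$$s_g^k-s_g^{k(g)}=0\qquad(1\le g\le G,\ k\in H_g),$$
$$\sum_g\big\langle\mathbf 1,s_g^{k(g)}\big\rangle-1=0,\qquad\sum_{g,h}\big\langle s_g^{k(g,h)},s_h^{k(g,h)}\big\rangle-1=0.$$
Each inner product in the last equation depends on the state of just one component, $k(g,h)$. This is where the hypothesis on $\mathcal O$ is needed.

Assign the constants to component $1$ and number the scalar equations $b=0,1,\dots$. Equation $b$ then reads $\sum_k\Phi_{k,b}(\omega_k)=0$ for integer-valued functions $\Phi_{k,b}$. Choose an integer $Q$ larger than the absolute value of every left side at every profile, and put $\ell_k=\sum_bQ^b\Phi_{k,b}$. If all equations hold, then $\ell=0$. If $b$ is the first to fail, then $\ell\not\equiv0\pmod{Q^{b+1}}$. ∎

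***Lemma 6.2 (a missing share hides the secret):*** Let $\omega$ be uniform on the valid profiles and fix $g$. Call $s_{-g}=(s_h)_{h\ne g}$ *interior* if $\|\sum_{h\ne g}s_h\|_\infty\le D-1$. Conditional on any interior $s_{-g}$, the secret is uniform. The probability that $s_{-g}$ is not interior is at most
$$b_D=4n(2D+1)^{G-2}(G/D)^{G-1},$$
which tends to zero as $D\to\infty$.

*Proof:* Given $s_{-g}$, there is exactly one valid profile for each $J$ such that $\mathbf e_J-\sum_{h\ne g}s_h\in\mathcal B$. If $s_{-g}$ is interior, all $n$ values qualify. If it is not interior, then $\|s_g\|_\infty\ge D-1$.

Condition on $J$ and fix one of the $n$ coordinates. The shares' entries in that coordinate are uniform on the integer solutions of $t_1+\dots+t_G=b$ with $|t_h|\le D$, where $b\in\{0,1\}$. There are at least $(D/G)^{G-1}$ solutions, since each $t_h$ with $h\ne g$ may be chosen freely in $\{0,\dots,\lfloor D/G\rfloor\}$. At most $4(2D+1)^{G-2}$ solutions have $|t_g|\ge D-1$. A union bound over the coordinates finishes the proof. ∎

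### B. The Hard Distributions

***Proposition 6.1:*** Suppose that $\mathcal O$ contains no covering pair. For every $n\ge2$ and $\varepsilon>0$, there are bounded components satisfying Assumption 1 and a number $\eta>0$ such that
$$\Pr[\theta\ge1/n]\ge\eta,\qquad\mathbb E\theta^+\ge\frac{\eta\ln n}{n},\qquad\mathbb E\rho_O\le\frac{(1+\varepsilon)\eta}{n}\quad(O\in\mathcal O).\tag{8}$$
If all sets in $\mathcal O$ have fewer than $K/2$ elements, the components can be taken i.i.d.

*Proof:* *Construction.* Let $y=(1,1/2,\dots,1/n)$ and
$$v_k(\omega_k)=\sum_{g:\,k(g)=k}\langle y,s_g^k\rangle.$$
On a valid profile, $\sum_kv_k=\langle y,\mathbf e_J\rangle=1/J$.

Take $\zeta,\sigma\in(0,1)$ and $\Lambda>1+\max_\omega|\sum_kv_k(\omega_k)|$. Draw the states independently, with $\Pr[\omega_k]$ proportional to $\sigma^{\ell_k(\omega_k)}$. Draw further independent variables $\xi_k$, uniform on $[0,\zeta/K]$, and set
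$$X_k=\Lambda\,\ell_k(\omega_k)+v_k(\omega_k)+\xi_k.\tag{9}$$
These components are independent, bounded and atomless.

The probability of a profile is proportional to $\sigma^{\ell(\omega)}$. Let $\mathcal V$ be the event that the profile is valid, and let $\eta=\Pr[\mathcal V]>0$. Let $N_\omega$ be the number of profiles and $\bar\theta$ the largest possible valuation. Neither depends on $\sigma$. There are three cases.

- If $\ell\le-1$, then $\theta<0$.
- If $\ell=0$, the profile is valid and $1/J\le\theta\le1/J+\zeta$. All valid profiles are equally likely.
- The event $\ell\ge1$ has probability at most $N_\omega\sigma\eta$, because each such profile is at most $\sigma$ times as likely as a valid one.

*Surplus.* Permuting coordinates shows that $J$ is uniform given $\mathcal V$. Since $\sum_{j\le n}1/j\ge\ln n$, the first two inequalities of (8) follow.

*Revenue.* Fix $O=O_g$ and any threshold rule $p=p(X_O)>0$. No component in $O_g$ holds a copy of $s_g$. On $\mathcal V$, the threshold is therefore a function of $s_{-g}$ and $\xi=(\xi_k)$.

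Condition on $\mathcal V$, on $\xi$, and on an interior $s_{-g}$. The threshold is now fixed, and $J$ is uniform by Lemma 6.2. For every $t>0$ we have $t\Pr[1/J\ge t]\le1/n$. The conditional revenue is thus at most
$$p\Pr[1/J\ge p-\zeta]\le1/n+\zeta.$$
On the rest of $\mathcal V$, an accepted threshold is at most $2$. Adding the event $\ell\ge1$ and taking the supremum over rules gives
$$\mathbb E\rho_O\le\eta\Big(\frac1n+\zeta+2b_D+\bar\theta N_\omega\sigma\Big).$$
Choose $\zeta$ small and $D$ large. This fixes $Q$, $\Lambda$, $N_\omega$ and $\bar\theta$. Then choose $\sigma$ small. The last three terms can thereby be made to sum to at most $\varepsilon/n$.

*Identical distributions.* We may assume that $\mathcal O$ consists of all sets of size less than $K/2$. Give every component the same state space, consisting of pairs $(k,\omega_k)$ of a *role* $k\in\mathcal K$ and a state for that role. A component in role $k$ contributes $\Phi_{k,b}(\omega_k)$ to equation $b$ and has value term $v_k(\omega_k)$. For each role $k$, add an equation to which every component contributes $K\cdot\mathbf 1\{\text{its role is }k\}-1$.

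The new equations say that each role occurs exactly once. When they hold, the old equations express validity. Combine all equations as in Lemma 6.1 and apply (9). The resulting components are i.i.d. Conditional on $\ell=0$, the roles form a uniform permutation that is independent of a uniform valid profile. Given this permutation, the observed components occupy a set of roles belonging to $\mathcal O$. The preceding estimates therefore apply unchanged. ∎

*Proof of Theorem 2:* Choose $n$ with $\varepsilon\ln n>(1+\varepsilon)^2$. Apply Proposition 6.1 with $\varepsilon/2$, and multiply the components by $\kappa$. By (2) and $\rho_\emptyset\le\mathbb E\rho_O$, both $R^{\rm mech}(\mu)$ and $R^{\rm post}(\emptyset)$ are at most $(1+\varepsilon/2)\kappa\bar L\eta/n$.

For $\kappa/n>d(M)$, the constant threshold $\kappa/n$ is implemented by a uniform price and earns at least $\bar L\eta(\kappa/n-d(M))$. Finally, (2) gives $R_*^{\rm post}\ge(1-o(1))\kappa\bar L\eta(\ln n)/n$. All the claimed inequalities hold once $\kappa$ is large. ∎

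*Proof of Theorem 1:* If $\mathcal K\in\mathcal O$, the BS can earn $R_*$, and (3) with $\rho_O\le w_O$ gives $\gamma\le1$. In the second case, Proposition 5.1 with $\alpha=\alpha'=1/e$ gives the guarantee. Proposition 5.2 and (3) give the matching upper bound. The third case follows from Theorem 2. ∎

Theorem 1 also survives two changes to the model.

- *Adaptive inspection.* Suppose the BS inspects a WD's components one at a time, guided by the values already seen for that WD, and stops at a set $\hat O\in\mathcal O$. The unseen components keep their distributions. So (2) holds with $\mathbb E\rho_{\hat O}$ in place of the sum, and $\mathbb Ew_{\hat O}=\mathbb E\theta^+$. Hence
$$\mathbb E\rho_{\hat O}\le\gamma\,\mathbb E\theta^++\sum_{O\in\mathcal O}\mathbb E(\rho_O-\gamma w_O)^+.$$
Propositions 5.2 and 6.1 make the last sum negligible for $\gamma=1/e$ and $\gamma=0$, respectively.
- *Physical signs.* The components in Proposition 6.1 are bounded. Those in Proposition 5.2 can be conditioned to lie below a large constant, which increases the revenue ratio by an arbitrarily small amount. Adding constants with sum zero then makes all local delay terms positive and all upload terms negative, provided there is at least one of each.

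### C. Rare Offloading Is Necessary

The number $\eta$ in our construction is extremely small. For posted pricing and fixed $K$, any construction that defeats all single components needs a small offloading probability.

***Proposition 6.2:*** Suppose a complete-information posted pricing scheme earns $R$, and each program is offloaded either never or with conditional probability at least $\eta>0$. Then
$$\max_kR^{\rm post}(\{k\})\ge\frac{R}{2K\ln(2eK/\eta)}.$$

*Proof:* See Appendix C. ∎

## VII. Pricing under Random Leakage

The BS may have no control over what it observes. For a fixed distribution $\mu$ on subsets of $\mathcal K$, let $\gamma(\mu)=\inf R(\mu)/R_*$, with the same infimum as before. Define
$$\nu(\mu)=\max\Pr[O\cup O'=\mathcal K],$$
where the maximum is over joint distributions of $(O,O')$ with both marginals equal to $\mu$.

***Theorem 3 (random leakage):*** For every system of Section II and every $\mu$, in both formats,
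$$\nu(\mu)/e\le\gamma(\mu)\le\min\{\nu(\mu),\ 1/e+\mu(\mathcal K)\}.$$

*Proof:* Take an optimal joint distribution. By (4) and (5), for every $R<R_*$,
$$2R(\mu)\ge\mathbb E[\Psi(O)+\Psi(O')]\ge2\nu(\mu)R/e.$$
This proves the lower bound. The upper bound $1/e+\mu(\mathcal K)$ follows from Proposition 5.2 and (3).

For the remaining bound, consider symmetric nonnegative matrices, indexed by sets, that are supported on covering pairs and whose row $O$ sums to at most $\mu(O)$. Adding diagonal entries turns any such matrix into a joint distribution with marginals $\mu$. Its total mass is therefore at most $\nu(\mu)$.

Choose a matrix of maximum mass, and let $\mathcal O$ consist of the sets whose row constraints are slack. This family contains no covering pair, since otherwise the mass could be increased. All other rows are tight, so the sets outside $\mathcal O$ have total probability at most $\nu(\mu)$. If $\mathcal O$ is empty, then $\nu(\mu)=1$ and (3) gives the bound. Otherwise apply Proposition 6.1 to $\mathcal O$, use $\mathbb E\rho_O\le\mathbb E\theta^+$ for the other sets, and let $n\to\infty$ in (3). ∎

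***Corollary 7.1:*** Suppose each component is observed independently with a fixed probability $\beta\in(0,1)$. If $\beta\ge1/2$, then $1/e\le\gamma\le1/e+\beta^K$. If $\beta<1/2$, then
$$\gamma=\Theta\Big(K^{-1/2}\big(4\beta(1-\beta)\big)^{K/2}\Big),$$
with constants depending only on $\beta$.

*Proof:* Let $\beta\ge1/2$ and take independent $Z_k$ uniform on $[0,1]$. The sets $\{k:Z_k\le\beta\}$ and $\{k:Z_k\ge1-\beta\}$ have law $\mu$ and always cover $\mathcal K$. Thus $\nu=1$.

Let $\beta<1/2$. A set of size $\lceil K/2\rceil$ can be paired with its complement, which is at least as likely. Conversely, every covering pair has a member of size at least $K/2$. Hence
$$\Pr\big[|O|=\lceil K/2\rceil\big]\le\nu\le2\Pr\big[|O|\ge K/2\big].$$
Successive terms of this binomial tail have ratio at most $\beta/(1-\beta)<1$, so the two sides have the same order. Stirling's formula gives that order. ∎

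## VIII. Conclusions

For valuations that are sums of independent delays, we have determined the worst-case revenue ratio of every policy that specifies which components an edge server may observe. The ratio is $0$, $1/e$ or $1$, whatever the cache, the number of WDs and the server speed. It vanishes under the same combinatorial condition that permits secure multiparty computation.

Two questions remain open. One is the exact dependence of the loss on the offloading probability when the policy has no covering pair. The other is whether the threshold at one half persists when the valuation is required to be regular.

## Appendix A: Proof of Lemma 4.1

Let $V=\sum_{k\in O}X_k$ and $U=\sum_{k\notin O}X_k$. These are independent. Observing $O$ reveals $V$, and observing $O'$ reveals $U$. Subtracting $c$ from $U$ and $T$, we may assume $c=0\le T$.

Let $u,v$ be nonincreasing quantile functions of $U,V$ on $(0,1)$, so that $\Pr[U\ge u(x)]\ge x$ and likewise for $V$. Put $\Omega=\{(x,y):u(x)+v(y)>T\}$. For $z\ge0$, define
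$$J_1(z)=\iint_\Omega u(e^{-z}x)\,dx\,dy,\qquad J_2(z)=\iint_\Omega v(e^{-z}y)\,dx\,dy.$$
Then $J_1(0)+J_2(0)=\mathbb E[\theta\mathbf 1\{\theta>T\}]$.

The section of $\Omega$ at height $y$ is an interval from $0$ to some $a(y)$. Let
$$I(z)=\int_0^1a(y)\,u(e^{-z}a(y))\,dy,$$
with integrand zero where $a(y)=0$. Substituting $x=a(y)e^{z-t}$ gives $J_1(z)=e^z\int_z^\infty e^{-t}I(t)\,dt$. Fubini's theorem applies because $U$ is integrable. Thus $J_1$ is absolutely continuous on bounded intervals and $I=J_1-J_1'$ almost everywhere. The same reasoning applies to $J_2$.

Fix $z_1,z_2>0$. When $V=v(e^{-z_2}y)$ and $a(y)>0$, consider the threshold
$$p=u(e^{-z_1}a(y))+v(e^{-z_2}y).$$
It exceeds $T$, since $(e^{-z_1}a(y),y)\in\Omega$ and $v$ is nonincreasing. It is accepted with probability at least $e^{-z_1}a(y)$. Integrating over the quantile $e^{-z_2}y$ gives, for almost every $z_1$,
$$e^{z_1+z_2}\Pi(O;0,T)\ge J_1(z_1)-J_1'(z_1)+J_2(z_2).\tag{10}$$
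Symmetrically, for almost every $z_2$,
$$e^{z_1+z_2}\Pi(O';0,T)\ge J_1(z_1)+J_2(z_2)-J_2'(z_2).\tag{11}$$

Write $\alpha=e^{-A}$ and $\alpha'=e^{-B}$, so that $Ae^{-A}=Be^{-B}$. For $t\in[0,1]$, put
$$s(t)=Ae^{(B-A)t},\qquad\Gamma(t)=\int_0^ts.$$
Direct calculation, including in the case $A=B=1$, gives
$$s(1)=B,\qquad\Gamma(1)=1,\qquad s=A(1-\Gamma)+B\Gamma,\qquad\int_0^1\frac{AB}{s}\,dt=1.$$
Set $z_1=At$ and $z_2=B(1-t)$. Multiply (10) by $A(1-\Gamma)$ and (11) by $B\Gamma$, and add. The right side becomes
$$\frac d{dt}\Big[\Gamma(t)J_2(B(1-t))-(1-\Gamma(t))J_1(At)\Big],$$
whose integral over $[0,1]$ is $J_1(0)+J_2(0)$.

Since $e^{z_1+z_2}=Be^A/s=Ae^B/s$, the left side integrates to
$$\lambda e^A\Pi(O;0,T)+(1-\lambda)e^B\Pi(O';0,T),\qquad\lambda=\int_0^1\frac{AB(1-\Gamma)}{s}\,dt\in(0,1).$$
For $A=B=1$ we have $\Gamma(t)=t$ and $\lambda=1/2$. ∎

## Appendix B: Proof of Proposition 5.3

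Proposition 5.2 covers $\alpha=\alpha'$. Otherwise, by symmetry, assume $\alpha>\alpha'$. Solving the balance equation gives, for some $a>0$,
$$\alpha=\Big(\frac a{a+1}\Big)^a,\qquad\alpha'=\Big(\frac a{a+1}\Big)^{a+1}.$$
For $h\in(0,1)$, let $\Pr[X_1>v]=\min\{1,(h/v)^{a+1}\}$ for $v>0$, and let $\Pr[-X_2\le u]=u^a$ on $[0,1]$. Then
$$\mathbb E\theta^+=\int_0^\infty\Pr[-X_2\le t]\Pr[X_1>t]\,dt\ge h^{a+1}\ln(1/h).$$

Given $X_1=v\le1$, the surplus is $v^{a+1}/(a+1)$. The revenue is $\max_{0<p<v}p(v-p)^a$, which is $\alpha$ times the surplus. Given $-X_2=u\ge h$, the surplus is $h^{a+1}u^{-a}/a$. The revenue is $\max_{p>0}p(h/(p+u))^{a+1}$, which is $\alpha'$ times the surplus.

Since $\theta\le X_1$, each of the remaining events $\{X_1>1\}$ and $\{-X_2<h\}$ contributes at most $(1+1/a)h^{a+1}$ to the surplus. This is $o(\mathbb E\theta^+)$ as $h\to0$. Now apply (3). ∎

## Appendix C: Proof of Proposition 6.2

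The case $K=1$ is immediate, so let $K\ge2$. We use an elementary fact. If $b>0$, $\Pr[Z\ge b]\ge q>0$ and $\rho=\sup_{p>0}p\Pr[Z\ge p]$, then
$$\mathbb E\min(Z^+,b)\le\int_0^{\rho/q}\min(1,\rho/p)\,dp=\rho\big(1+\ln(1/q)\big).\tag{12}$$

First suppose $\Pr[\theta>0]\ge\eta$. Choose $u_k$ with $\Pr[X_k>u_k]=\eta/(2K)$. Put $\Delta_k=(X_k-u_k)^+$, $\theta'=\theta-\sum_k\Delta_k$ and $b=\sum_ku_k$. A union bound gives $\Pr[\theta'>0]\ge\eta/2$. Since $\theta'\le b$, we have $b>0$ and
$$\theta^+\le\min(\theta^+,b)+\sum_k\min(\theta^+,\Delta_k).$$
Independence gives $\Pr[\theta\ge b]\ge(\eta/(2K))^K$. Moreover, when $\Delta_k>0$,
$$\Pr[\theta\ge\Delta_k\mid X_k]=\Pr\Big[u_k+\sum_{k'\ne k}X_{k'}\ge0\Big]\ge\Pr[\theta'>0]\ge\eta/2.$$
Apply (12) to the first term, and conditionally on $X_k$ to each other term. This yields
$$\mathbb E\theta^+\le\big(1+K\ln(2K/\eta)\big)\rho_\emptyset+\big(1+\ln(2/\eta)\big)\sum_k\mathbb E\rho_{\{k\}}.\tag{13}$$

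Now let $T\ge c$ and $\Pr[\theta>T]\ge\eta$. Put $\bar\Pi=\frac1K\sum_k\Pi(\{k\};c,T)$, which is at least $\Pi(\emptyset;c,T)$. Write
$$(\theta-c)\mathbf 1\{\theta>T\}=(T-c)\mathbf 1\{\theta>T\}+(\theta-T)^+.$$
Letting $p\downarrow T$ shows that the first term has expectation at most $\bar\Pi$. For the second, apply (13) to $\theta-T$ and use $\Pi(O;T,T)\le\Pi(O;c,T)$. Together these give
$$\mathbb E\big[(\theta-c)\mathbf 1\{\theta>T\}\big]\le\big(2+K+2K\ln(2K/\eta)\big)\bar\Pi\le2K\ln(2eK/\eta)\,\bar\Pi.$$
Use this bound in (6) with $c=\delta$ and $T=T_j$. By (7) and (4), the average of $R^{\rm post}(\{k\})$ over $k$ is at least $R/(2K\ln(2eK/\eta))$. ∎
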